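# The Number of Labeled Positives Needed to Balance Error Rates in Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive and Unlabeled (PU) learning trains a binary classifier without labeled negatives. The recent method DC-PU aims to make the false negative and false positive rates equal. We ask how many labeled positives are needed to bring both rates below $\varepsilon$ at a given class prior $\pi$. Existing distribution-free bounds answer with the VC dimension $v$. We show that, in the realizable case, the right quantity is a *sparse-fit dimension* $d(\pi)$, which can lie anywhere from order $\pi v$ to order $v$. For every concept class, $O((d(\pi)+1)\log^2(1/\varepsilon)/\varepsilon)$ positives suffice, and $\Omega(d(\pi)/\varepsilon)$ are necessary once $d(\pi)$ exceeds an absolute constant. One logarithmic factor is unavoidable. In contrast, exact minimizers of uPU, nnPU and DC-PU need $\Omega(v/\varepsilon)$ positives at every prior. We also determine the minimax error within a constant factor as $\pi\to0$.

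## 1 Introduction

Positive and Negative (PN) learning has labeled examples of both classes. **P**ositive and **U**nlabeled (**PU**) learning has only labeled positives and a sample of the whole population. In many applications the positive class is rare and unlabeled data are cheap, so labeled positives are the scarce resource.

The standard methods uPU [2] and nnPU [3] minimize estimates of the misclassification risk. Li et al. [1] observed that nnPU tends to have a higher false negative rate than false positive rate. Their method, DC-PU, constrains the estimates of the two class-wise risks to be equal.

In this paper, we raise a question about **the label cost of this goal**. When positives are rare, a classifier with equal error rates may accept a region much larger than the positive class. Does this freedom reduce the number of labeled positives it needs, and by how much?

Existing theory does not say. For misclassification error and a worst-case prior, $\widetilde\Theta(v/\varepsilon)$ positives are necessary and sufficient [4, 5]. Bounds for balanced risks under extreme imbalance also compare the number of minority examples with a VC-type complexity [6]. We give what is, to our knowledge, the first characterization for each class and each prior.

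- We show that exact minimizers of uPU, nnPU and DC-PU do not use this freedom and need $\Omega(v/\varepsilon)$ positives.
- We introduce the sparse-fit dimension and prove that it determines the optimal number of positives, up to $\log^2(1/\varepsilon)$ and an additive constant in the dimension. No factor depending on $\pi$ or the class is lost.
- We identify its limit as $\pi\to0$ and evaluate it on standard classes.

## 2 Preliminaries and Analysis

In this section, we fix the setting and examine what the equality constraint of DC-PU achieves in it.

### 2.1 Preliminaries of PU learning

**Problem setup** Let $\mathcal H$ be a class of subsets of $\mathcal X$, called concepts, with VC dimension $1\le v<\infty$. We make the usual measurability assumptions. An *instance with prior $\pi$* is a distribution $U$ on $\mathcal X$ and a target $h^*\in\mathcal H$ with $U(h^*)=\pi$. Write $P=U(\cdot\mid h^*)$. The learner knows $\mathcal H$ and $\pi$, and receives independent samples $\mathcal D_p\sim P^{n_p}$ and $\mathcal D_u\sim U^{n_u}$.

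A classifier $g:\mathcal X\to[0,1]$ gives the probability of predicting positive. We identify sets with their indicators and write $\mu(g)=\int g\,d\mu$. The error rates are

$$\mathrm{FNR}(g)=1-P(g),\qquad \mathrm{FPR}(g)=\frac{U(g)-\pi P(g)}{1-\pi}. \tag{1}$$

We measure performance by $\mathrm{err}=\max\{\mathrm{FNR},\mathrm{FPR}\}$. This bounds the gap $|\mathrm{FNR}-\mathrm{FPR}|$ studied in [1]. Moreover, some mixture of $g$ with a constant classifier has equal rates, both at most $\mathrm{err}(g)$.

Let $n^*(\pi,\varepsilon)$ be the least $n_p$ such that some learner, with some finite $n_u$, has $\mathbb E\,\mathrm{err}\le\varepsilon$ on every instance with prior $\pi$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Risk estimators** Take the zero-one loss and unlimited unlabeled data, and let $\widehat P$ be the empirical distribution of $\mathcal D_p$. Put $\widehat R^+=1-\widehat P(g)$ and $\widehat R^-=U(g)-\pi\widehat P(g)$. Then uPU minimizes $\pi\widehat R^++\widehat R^-$, and nnPU minimizes $\pi\widehat R^++\max\{0,\widehat R^-\}$. Given a floor $\omega\ge0$, DC-PU solves

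$$\min_g\ \pi\widehat R^++\max\{\omega,\widehat R^-\}\qquad\text{s.t.}\quad \widehat R^-=(1-\pi)\widehat R^+. \tag{2}$$

### 2.2 An Observation on DC-PU

A model that fits the labeled positives satisfies the constraint in (2) with both sides zero. This has the following consequence.

**Proposition 2.1.** *Let $\pi\le1/2$.*

*(i) Over any model containing $\mathcal H$, every minimizer of uPU, nnPU or DC-PU has $U(g)\le\pi$. Equivalently, $\mathrm{FPR}\le\frac{\pi}{1-\pi}\mathrm{FNR}$.*

*(ii) Let $n_p\ge v\ge4$. Any learner that is given $U$ and always returns $g$ with $U(g)\le\pi$ has, on some instance with prior $\pi$,*

$$\mathbb E\,\mathrm{FNR}\ge\frac{\lfloor v/2\rfloor-1}{2e(n_p+1)}.$$

For small $\pi$, balanced training risks therefore leave almost all of the false positive budget unused. Mixing with a constant classifier afterwards equalizes the rates, but it lowers the FNR by at most a factor of two. A better learner must choose where to spend the budget.

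## 3 Balancing Error Rates with Few Labeled Positives

In this section, we define the dimension, construct a learner, and state its guarantees.

### 3.1 The Sparse-Fit Dimension and the Learner

Call a tuple of points *$(\mu,q)$-covered* if it lies in a concept of $\mu$-mass at most $q$.

**Definition 3.1.** The *sparse-fit dimension* $d(q)$ is the supremum of the integers $k\ge1$ for which some finitely supported distribution $\mu$ satisfies

$$\Pr_{x\sim\mu^k}\big[x\text{ is }(\mu,q)\text{-covered}\big]\ge e^{-k}. \tag{3}$$

If there is no such $k$, then $d(q)=0$.

The function $d$ is nondecreasing. It describes a randomization test: replace the labeled positives by $k$ draws from the unlabeled distribution, and ask how often $\mathcal H$ can still drive the nnPU risk to zero. A small dimension lets us trap the positives in a small set that is described by a few of them.

**Lemma 3.2.** *Let $\mu$ be a finitely supported measure of total mass at most $1$. Let $a>0$, and suppose $k_t=d(ae^t)$ is finite for $t=1,\dots,T$. To each tuple of multisets $(S_1,\dots,S_T)$ with $|S_t|\le k_t$ one can assign a set $B(S_1,\dots,S_T)$ of $\mu$-mass at most $e^{-T}$, with the following property.*

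*Whenever $x_1,\dots,x_n$ lie in a concept of $\mu$-mass at most $a$, there are disjoint $I_1,\dots,I_T\subseteq[n]$ with $|I_t|\le k_t$ such that $B(x_{I_1},\dots,x_{I_T})$ contains every $x_i$ with $i\notin\bigcup_tI_t$.*

We call this set the *container* of the points.

**Training** Algorithm 1 grows an accepted region $G$, halving a bound $s$ on its false negative rate in each round. The constant $c_0$ comes from Lemma 3.3 below. The algorithm takes a finitely supported $U$ as input. When only $\mathcal D_u$ is available, we classify a point $x$ by running it with the uniform distribution on the pooled multiset $\mathcal D_u\cup\mathcal D_p\cup\{x\}$.

**Algorithm 1** Balanced PU learning with containers

**Input:** $U,\pi,\varepsilon$ and labeled positives. Set $p=2\pi$, $L=\lceil\ln(1/\varepsilon)\rceil$, $T=\lceil\ln(L/\varepsilon)\rceil$ and $D=d(\pi)+1$.

1. Set $s=\min\{1,\varepsilon/p\}$ and $G=\emptyset$. If $s<1$, draw $\lceil CvL/s\rceil$ positives and let $G$ be a concept of least $U$-mass containing them.
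2. While $s>\varepsilon$:
   - Call the round *heavy* if $pse^T>c_0/(3L)$, and *light* otherwise.
   - Set $n_s=\lceil C(v+L)\rceil$ in a heavy round and $n_s=\lceil CD(L^2+se^T)\rceil$ in a light round.
   - Draw $\lceil4n_s/s\rceil$ fresh positives and keep the first $n_s$ outside $G$. If there are fewer, set $B=\emptyset$ and go to the update.
   - In a heavy round, let $B$ minimize $U(B\setminus G)$ among concepts containing the kept points.
   - In a light round, let $B$ be their container for $\mu=U|_{\mathcal X\setminus G}$ and $a=ps$, or $\emptyset$ if none exists.
   - Update $G\leftarrow G\cup B$ and $s\leftarrow s/2$.

**Output:** $G$.

### 3.2 Theoretical Analysis

All proofs are in Appendix A. Algorithm 1 uses the dimension at many scales, and the next lemma controls them all by the single number $d(\pi)$.

**Lemma 3.3.** *There is an absolute constant $c_0>0$ such that, for $\pi\le1/10$:*

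*(i) $\pi v/2-1\le d(\pi)\le Cv$;*

*(ii) if $q\ge\pi$ and $q\ln(2q/\pi)\le c_0$, then $d(q)\le C\,\dfrac q\pi\,\big(d(\pi)+1\big)$.*

This leads to the main result.

**Theorem 3.4.** *There is an absolute constant $\varepsilon_0>0$ such that, for every $\mathcal H$, every $\pi\le1/10$ and every $\varepsilon\le\varepsilon_0$,*

$$c\,\frac{d(\pi)-C}{\varepsilon}\ \le\ n^*(\pi,\varepsilon)\ \le\ C\,\frac{d(\pi)+1}{\varepsilon}\,\ln^2\frac1\varepsilon. \tag{4}$$

*The lower bound holds even if $U$ is given to the learner. The upper bound needs only $n_u=O(n_p^2/(\pi\varepsilon))$.*

The scale of the dimension in (4) does not depend on $\varepsilon$, and this comes from weighting the two rates equally. To force both rates above $\varepsilon$, an adversary must hide positives of $U$-mass about $\varepsilon\pi$ among negatives of $U$-mass about $\varepsilon$. The ratio is $\pi$ at every accuracy.

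At least one logarithm in (4) is necessary.

**Proposition 3.5.** *For every sufficiently small $\varepsilon$ there are $\mathcal H$ and $\pi\le1/10$ with $d(\pi)\le1$ and $n^*(\pi,\varepsilon)\ge c\ln(1/\varepsilon)/\varepsilon$.*

The logarithms disappear when positives are rare enough. A *$k\times m$ array* assigns a point of $\mathcal X$ to each cell of $[k]\times[m]$, with repetitions allowed. A *transversal* is a set of $k$ cells, one from each row. A concept *cuts out* a transversal if these are exactly the cells whose points it contains. An array is *full* if every transversal is cut out.

Let $\kappa\le v$ be the largest $k$ such that full $k\times m$ arrays exist for all $m$. Let $\mathcal E_n(\pi)$ be the infimum, over $n_u$ and learners using $n$ positives, of the worst-case $\mathbb E\,\mathrm{err}$ at prior $\pi$.

**Theorem 3.6.** *For all sufficiently small $\pi$, $d(\pi)=\kappa$. For every $n\ge\kappa$,*

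$$\frac{\kappa-1}{e(n+\kappa)}\le\liminf_{\pi\to0}\mathcal E_n(\pi)\le\limsup_{\pi\to0}\mathcal E_n(\pi)\le\frac{\kappa}{n+1}. \tag{5}$$

## 4 Related Works

Liu et al. [4] showed that the consistent concept covering the fewest unlabeled points learns any VC class. This is Step 1 of Algorithm 1. Mansouri and Ben-David [5] proved nearly matching lower bounds when the adversary may choose the prior. Aghbalou et al. [6] bound the balanced risk of empirical minimizers as the prior vanishes, using VC-type complexity. Related models include smoothed and proper positive-only learning [7, 8] and learning with precision and recall [9]. Theorem 3.4 improves the VC bound whenever $d(\pi)$ is much smaller than $v$, and shows that little further improvement is possible.

The idea that over-prediction saves examples has precedents. Asymmetric halving algorithms trade one kind of mistake for the other [10], which already suggests the logarithmic saving for finite classes in Section 5. List learning is characterized by a dimension that decreases with the list size [11]. Definition 3.1 is related to the capacity for biased random patterns [12] and to shallow-cell complexity [13]. Full arrays are the ICT patterns of model theory [14].

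Our proofs use several known tools. Lemma 3.2 follows the hypergraph container method [15, 16, 17], and its statistical use is a sample compression argument [18]. Lemma 3.3(ii) uses the spread technique of Alweiss et al. [19], in the form given by Mossel et al. [20]. The lower bounds use the heavy-point construction of [21], and Theorem 3.6 uses Erdős's box argument [22].

## 5 Examples

In this section, we evaluate the dimension on four classes, with $\pi\le1/10$.

**Tabular classifiers** Let $\mathcal H$ consist of all subsets of $v$ points. Put $k=d(\pi)$ and $m=\lfloor1/\pi\rfloor$. By Lemma A.1, some array has at least $(m/e^2)^k$ cut-out transversals. Each is determined by its set of at most $k$ points, and there are at most $\lambda^{-k}e^{\lambda v}$ such sets for any $\lambda\in(0,1]$. For $m\ge21$, taking $\lambda=e^3/m$ gives $k\le e^3v/m$.

With Lemma 3.3(i), this yields $d(\pi)+1\asymp\pi v+1$. So $\widetilde O((\pi v+1)/\varepsilon)$ positives suffice, while DC-PU needs $\Omega(v/\varepsilon)$.

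**Conjunctions** For a finite class, a union bound gives $d(\pi)\le\ln|\mathcal H|/\ln(1/(e\pi))$. This is tight for monotone conjunctions of $b$ variables, where $v=b$. Put $\ell=\lceil\log_2(1/\pi)\rceil$ and form blocks of $2\ell$ variables. Let row $i$ contain the points equal to $(u,\neg u)$ on block $i$, for $u\in\{0,1\}^\ell$, and equal to $1$ elsewhere. This array is full, so Lemma A.1 gives $d(\pi)+1\asymp b/\ln(1/\pi)+1$.

**Neural networks** A fixed ReLU architecture with $w$ parameters has $O(N^w)$ labelings of $N$ points [23]. Hence $\kappa\le w$, and its limiting error in (5) is at most $w/(n+1)$ at any depth. Its VC dimension can be of order $w\ell\log(w/\ell)$ at depth $\ell$ [24].

**Halfspaces** In $\mathbb R^b$, any $\lfloor b/2\rfloor$ points of the moment curve can be cut off from the rest of the curve. Thus $d(\pi)\ge\lfloor b/2\rfloor$, and rarity reduces the dimension by at most a constant factor.

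## 6 Conclusion

When positives are rare, the number of labeled positives needed to make both error rates small is governed by the sparse-fit dimension. It can be smaller than the VC dimension by a factor of order $\pi$. Exact minimizers of DC-PU miss this saving because their constraint holds at zero training error. Attaining it requires accepting a suitably chosen region larger than the positive class.

## A Proof of Theorems

### A.1 Arrays and Proof of Proposition 2.1

Call a $k\times m$ array *dense* if at least $(m/e^2)^k$ of its transversals are cut out.

**Lemma A.1.** *If (3) holds and $2\le m\le1/q$, then a dense $k\times m$ array exists. If a full $k\times m$ array exists, then $d(1/m)\ge k$.*

*Proof.* For each covered tuple, fix a covering concept. Fill an array with independent draws from $\mu$. A given transversal is covered with probability at least $e^{-k}$. Its concept then avoids all other cells with probability at least $(1-1/m)^{k(m-1)}\ge e^{-k}$. Taking expectations proves the first claim.

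For the second, let $\mu$ be the law of the point in a uniformly random cell. Then $k$ random cells form a transversal with probability $k!/k^k\ge e^{-k}$, and a concept cutting it out has mass $1/m$. □

**Array instances.** Take an $(r+1)\times m$ array with $m\ge2$, and a family $\mathcal F$ of cut-out transversals that share their first-row cell. Let $z_+$ be the point in that cell, and $z_-$ the point in another first-row cell. Fix $s\in(0,1]$ with $\pi(1-s)+\pi sm\le1$.

Let $U$ give mass $\pi(1-s)$ to $z_+$, mass $\pi s/r$ to each cell in the other $r$ rows, and the remainder to $z_-$. Choose a transversal uniformly from $\mathcal F$, and let the target cut it out.

Every target has prior exactly $\pi$. The distribution $U$ does not depend on the target, so neither $U$ nor unlabeled data reveal anything about it. A labeled positive is $z_+$ with probability $1-s$. Otherwise it reveals the target's cell in a uniformly random row. The sequence of rows is independent of the target.

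Suppose the array is full, $\mathcal F$ contains all transversals through the chosen cell, and $s=r/(n_p+1)$. Each row is unseen with probability $(1-1/(n_p+1))^{n_p}\ge1/e$. The target's cell in an unseen row is uniform and independent of $g$. Let $y$ be the expected sum of $g$ over cells in unseen rows, divided by $rm$. Then

$$\mathbb E\,\mathrm{FNR}\ge s(1/e-y),\qquad(1-\pi)\,\mathbb E\,\mathrm{FPR}\ge\pi s(m-1)y. \tag{6}$$

*Proof of Proposition 2.1.* (i) The target has $\widehat R^+=\widehat R^-=0$. A uPU or nnPU minimizer therefore has $\pi\widehat R^++\widehat R^-\le0$, which gives $U(g)\le\pi$. On the feasible set of (2), the objective is strictly increasing in $\widehat R^+$. So a DC-PU minimizer has $\widehat R^+=\widehat R^-=0$ and $U(g)=\pi$. The equivalence follows from $(1-\pi)\mathrm{FPR}-\pi\mathrm{FNR}=U(g)-\pi$.

(ii) A shattered set gives a full array with $m=2$ and $r=\lfloor v/2\rfloor-1$. Since $\pi\mathrm{FNR}\ge(1-\pi)\mathrm{FPR}$, (6) gives $\mathbb E\,\mathrm{FNR}\ge s\max\{1/e-y,\,y\}\ge s/(2e)$. □

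### A.2 Proof of Lemma 3.2

**Lemma A.2.** *Let $\mu$ be a finitely supported distribution, and suppose a $\mu^k$-random tuple is $(\mu,q)$-covered with probability less than $\eta^k$. Then there are sets $\Gamma(S)$ of $\mu$-mass less than $\eta$, indexed by multisets of size less than $k$, with the following property. Fix a concept $h$ with $\mu(h)\le q$. Start from $S=\emptyset$ and repeatedly add to $S$ a point of $h\setminus\Gamma(S)$. At most $k-1$ additions are possible.*

*Proof.* Let $\Phi(S)$ be the probability that $S$, together with $k-|S|$ independent draws from $\mu$, is covered. If $\Phi(S)<\eta^{k-|S|}$, set

$$\Gamma(S)=\{x\in\mathcal X:\Phi(S+x)\ge\eta^{k-|S|-1}\}.$$

Otherwise set $\Gamma(S)=\emptyset$. Since $\mathbb E_{x\sim\mu}\Phi(S+x)=\Phi(S)$, Markov's inequality gives $\mu(\Gamma(S))<\eta$.

The inequality $\Phi(S)<\eta^{k-|S|}$ holds initially, and every addition preserves it. After $k$ additions it would say $\Phi(S)<1$. But $S$ lies in $h$, so $\Phi(S)=1$. □

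*Proof of Lemma 3.2.* Put $B_0=\mathcal X$. If $\mu(B_{t-1})\le e^{-t}$, put $B_t=B_{t-1}$ and $I_t=\emptyset$. Otherwise apply Lemma A.2 to $\mu(\cdot\mid B_{t-1})$ with $q=ae^t$, $\eta=1/e$ and $k=k_t+1$. Put $B_t=B_{t-1}\cap\Gamma(S_t)$. By induction $\mu(B_t)\le e^{-t}$, and we take $B=B_T$.

In the second case, the concept containing the $x_i$ has conditional mass at most $ae^t$. Build $I_t$ by adding unused indices $i$ with $x_i\notin\Gamma(x_{I_t})$ until none remain. Lemma A.2 gives $|I_t|\le k_t$. A point whose index is never used lies in every $B_t$. □

The threshold $e^{-k}$ in (3) is therefore inessential.

**Lemma A.3.** *For every $\theta\in(0,1)$ there is $C_\theta\ge1$ such that the following holds. If $\mu$ is finitely supported and a $\mu^j$-random tuple is $(\mu,a)$-covered with probability at least $\theta^j$, then $j\le C_\theta\,d(C_\theta a)$.*

*Proof.* Choose $T$ with $(T+1)e^{-T/2}<\theta$, and suppose $j\ge\max\{1,2T\,d(ae^T)\}$. In Lemma 3.2 there are at most $(T+1)^j$ choices of index sets, and each leaves at least $j/2$ indices unused. For a fixed choice, the unused points all fall in the container with probability at most $e^{-Tj/2}$. The covering probability is thus less than $\theta^j$, a contradiction. □

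### A.3 Proof of Lemma 3.3

A random subset $A$ of a finite set is *$R$-spread* if $\Pr[S\subseteq A]\le R^{-|S|}$ for all $S$. A *value* of $A$ is a set that it equals with positive probability. A *$\rho$-random* set includes each element independently with probability $\rho$. We use two facts.

**(S1)** Suppose $\Pr[J\subseteq A]>0$, and $S\supseteq J$ maximizes $\Pr[S\subseteq A]R^{|S|}$. Then, conditionally on $S\subseteq A$, the set $A\setminus S$ is $R$-spread. This follows by comparing $S$ with its supersets.

**(S2)** [20, Theorem 2.1 and Section 2.1] Let $A$ be $R$-spread and let $V$ be an independent $\rho$-random set. There is a coupled set $A'$ with the law of $A$ such that $A'\subseteq A\cup V$ and

$$\mathbb E\,\frac{|A'\setminus V|}{|A|}\le\frac7{(\rho R)^{1/3}},\qquad\text{where }0/0=0.$$

Iterating (S2), as in [20], gives the following.

**Lemma A.4.** *Let $A$ be $R$-spread with $|A|\le r$, and let $t\ge1$ be an integer with $R\ge2\cdot28^3t$. For a $\frac12$-random set $W$, with probability at least $\frac12$ some value of $A$ has at most $2^{-t}r$ elements outside $W$.*

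*Proof.* Put $A_1=A$ and $\rho=1/(2t)$. Given $V_1,\dots,V_{i-1}$, apply (S2) to the conditional law of $A_i$ and a fresh set $V_i$. Put $A_{i+1}=A_i'\setminus V_i$.

Then $A_{i+1}\subseteq A_i\subseteq A$. Since $A$ is independent of the $V_i$, each conditional law is again $R$-spread. By induction, $A_{i+1}$ is a value of $A$ with $V_1\cup\dots\cup V_i$ removed. The AM-GM inequality gives

$$\mathbb E\Big(\frac{|A_{t+1}|}r\Big)^{1/t}\le\frac1t\sum_{i=1}^t\mathbb E\,\frac{|A_{i+1}|}{|A_i|}\le\frac14.$$

Apply Markov's inequality. The union of the $V_i$ has density at most $\frac12$, so it can be coupled to lie inside $W$. □

*Proof of Lemma 3.3(i).* A shattered set gives a full array with $m=\lceil1/\pi\rceil$ columns and $\lfloor v/m\rfloor$ rows. Lemma A.1 gives the lower bound.

If $k\ge v$ satisfies (3) with $q=\pi$, then a dense $k\times10$ array exists. Sauer's lemma gives $(10/e^2)^k\le(10ek/v)^v$, so $k\le Cv$. □

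*Proof of Lemma 3.3(ii).* We start from a dense array at scale $q$ and delete half its cells. Many concepts will retain very few cells, and these witness the dimension at scale $\pi$. Let $k=d(q)$, which we may assume is positive, and put $m=\lfloor1/q\rfloor$ and $R=m/e^4$.

*Step 1: a spread family.* Let $A$ be uniform on the cut-out transversals of a dense $k\times m$ array. Choose $S$ as in (S1) with $J=\emptyset$. Then

$$1\le\Pr[S\subseteq A]R^{|S|}\le\frac{m^{k-|S|}}{(m/e^2)^k}R^{|S|}=e^{2k-4|S|},$$

so $|S|\le k/2$. Condition on $S\subseteq A$ and discard the rows meeting $S$. We are left with $r\ge k/2$ rows, $N=rm$ cells, and an $R$-spread random transversal $A$ whose values are all cut out.

*Step 2: many small sets have spread extensions.* Fix $1\le j\le r$. Call a $j$-set $J$ *good* if $\Pr[J\subseteq A]\ge\frac12m^{-j}$. These probabilities sum to $\binom rj$ over all $j$-sets. At most $\binom rjm^j$ of them are positive, and each is at most $R^{-j}$. Hence at least $\frac12\binom rjR^j$ sets are good.

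For good $J$, choose $S_J\supseteq J$ by (S1) with parameter $R/e$. Then

$$e^{-|S_J|}\ge\Pr[S_J\subseteq A](R/e)^{|S_J|}\ge\tfrac12m^{-j}(R/e)^j=\tfrac12e^{-5j}.$$

Since $|S_J|$ is an integer, $|S_J|\le5j$.

*Step 3: deletion.* Put $t=\lceil\log_2(2r/j)\rceil$, and assume for now that

$$R/e\ge2\cdot28^3t. \tag{7}$$

Delete a $\frac12$-random set $W$ of cells, and let $Z$ be the set of remaining cells. Fix a good $J$ and apply Lemma A.4 to the cells outside $S_J$. With probability at least $\frac12$, some value of $A$ contains $S_J$ and has at most $j$ further cells in $Z$. Independently, $J\subseteq Z$ with probability $2^{-j}$.

So, for some $W$, at least $\frac14 2^{-j}\binom rjR^j$ of the $j$-subsets of $Z$ lie in a concept containing at most $6j$ cells of $Z$. Since $j!\binom rj\ge(r/e)^j$, these give at least $(\theta N)^j$ ordered tuples, where $\theta=1/(8e^5)$. In particular, $|Z|\ge\theta N$.

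Let $\mu$ be the law of the point in a uniform cell of $Z$. A random $j$-tuple is $(\mu,6j/(\theta N))$-covered with probability at least $\theta^j$. Lemma A.3 yields an absolute constant $C_1\ge1$ with

$$j\le C_1\,d(C_1j/N). \tag{8}$$

*Step 4: choice of $j$.* Take $j=\lfloor\pi N/C_1\rfloor\le r$. If $j\ge1$, then $r/j\le4C_1q/\pi$, so

$$t\le C\ln(2q/\pi)\le Cc_0/q\le2Cc_0m.$$

Thus (7) holds for small enough $c_0$, and (8) gives $j\le C_1d(\pi)$. This last inequality is trivial if $j=0$. In both cases $\pi N/C_1<C_1(d(\pi)+1)$. Since $N\ge k/(4q)$, the claim follows. □

### A.4 Proof of Theorem 3.4

We first justify the pooling step.

**Lemma A.5.** *Let $\pi\le1/10$. Suppose a rule using $n$ positives has $\mathbb E\,\mathrm{FNR}\le\alpha$ and $\mathbb E\,\mathrm{FPR}\le\beta$ whenever it is given a finitely supported $U$ with $0<U(h^*)\le2\pi$. If $\delta\in(0,1)$ and $n_u\ge C(n+1)^2/(\pi\delta)$, its pooled version has $\mathbb E\,\mathrm{FNR}\le\alpha+\delta$ and $\mathbb E\,\mathrm{FPR}\le\beta+\delta$ on every instance with prior $\pi$.*

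*Proof.* Draw the test point $x$ from one of the two classes. Let $U'$ be uniform on the pool, and let $K$ be the number of pool members in $h^*$. By Chebyshev's inequality, $\pi n_u/2\le K\le2\pi n_u$ with probability at least $1-\delta/2$. On this event, $0<U'(h^*)\le2\pi$.

Condition on the pool as a multiset. By exchangeability, $\mathcal D_p$ is a uniform sample without replacement from its positive members. A positive $x$ is one more such draw. A negative $x$ is an independent uniform negative member. Replacing these draws by independent ones changes their law by at most $(n+1)^2/K\le\delta/2$ in total variation. The guarantee for $U'$ now applies. □

**Upper bound.** We use the $\varepsilon$-net theorem [25]: after $C(v\ln(2/\alpha)+\ln(1/\delta))/\alpha$ independent draws from a distribution, with probability at least $1-\delta$ every concept containing all of them has mass at least $1-\alpha$.

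Run Algorithm 1 on a finitely supported $U$ with $0<U(h^*)\le p$. Note that $T\le2L$, $e^T\le eL/\varepsilon$, and there are at most $2L$ rounds. Lemma 3.3(i) gives $\pi v\le2D$.

*False negatives.* We show that the invariant $P(\mathcal X\setminus G)\le s$ holds with high probability. After Step 1 it holds with probability at least $1-\varepsilon$, by the net theorem.

Consider a round in which it holds. If already $P(\mathcal X\setminus G)\le s/2$, there is nothing to prove. Otherwise a Chernoff bound shows that $n_s$ points are kept, except with probability $e^{-n_s/4}\le\varepsilon^2$. They are independent draws from $P'=P(\cdot\mid\mathcal X\setminus G)$. It suffices to show $P'(B)\ge\frac12$.

In a heavy round, the net theorem gives this except with probability $\varepsilon^2$.

In a light round, $U(h^*\setminus G)\le ps$, so Lemma 3.2 applies with $k_t=d(pse^t)$. Each $q=pse^t$ satisfies $q\le c_0/(3L)$ and $\ln(2q/\pi)\le3L$. Use Lemma 3.3(ii) if $q\ge\pi$, and monotonicity otherwise. This gives $k_t\le CD(1+se^t)$. Consequently,

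$$\sum_{t=1}^Tk_t(T-t+4)\le CD(L^2+se^T)\le n_s/16,$$

provided the constant in $n_s$ is large enough.

An $n$-set has at most $\lambda^{-k}e^{\lambda n}$ subsets of size at most $k$, for any $\lambda\in(0,1]$. Take $\lambda_t=e^{t-T-4}$, whose sum is less than $1/16$. There are then at most $e^{n_s/8}$ choices of $(I_1,\dots,I_T)$, and each leaves at least $n_s/2$ indices unused.

Fix one choice and condition on its points. If the resulting container has $P'$-mass less than $\frac12$, it contains all unused points with probability at most $2^{-n_s/2}$. Hence

$$\Pr[P'(B)<\tfrac12]\le e^{n_s/8}\,2^{-n_s/2}\le\varepsilon^2.$$

The invariant therefore holds throughout with probability at least $1-C\varepsilon$. On this event the final FNR is at most $\varepsilon$.

*False positives.* Work on the same event, and let $s_0$ be the initial value of $s$, so that $ps_0\le\varepsilon$.

- Step 1 has $U(G)\le U(h^*)$, so $U(G\setminus h^*)\le U(h^*\setminus G)\le\varepsilon$.
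- A heavy round adds mass at most $U(h^*\setminus G)\le ps$. These rounds add at most $2\varepsilon$ in total.
- A light round adds mass at most $e^{-T}\le\varepsilon/L$. These rounds also add at most $2\varepsilon$.

Thus $\mathrm{FPR}\le5\varepsilon/(1-p)\le7\varepsilon$.

*Number of positives.* Step 1 uses $O(vLp/\varepsilon)=O(DL/\varepsilon)$ positives. In a heavy round, $1/s\le C\pi L^2/\varepsilon$ and $1/s\le1/\varepsilon$. Summing a geometric series, these rounds use $O(v\pi L^2/\varepsilon+L/\varepsilon)=O(DL^2/\varepsilon)$. The light rounds use

$$\sum_sO\big(D(L^2/s+e^T)\big)=O(DL^2/\varepsilon).$$

Both expected error rates are $O(\varepsilon)$. Apply Lemma A.5 with $\delta=\varepsilon$, use $\mathrm{err}\le\mathrm{FNR}+\mathrm{FPR}$, and rescale $\varepsilon$ by a constant.

**Lower bound.** Put $\delta=e^{-24}$, $m_0=\lceil2/\delta\rceil$ and $m=\max\{\lfloor1/\pi\rfloor,m_0\}$. Then $\frac12\le\pi m\le m_0$.

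There is a dense $k\times m$ array with $k\ge c\,d(\pi)-1$. If $m=\lfloor1/\pi\rfloor$, this is Lemma A.1. Otherwise, arrange a shattered set in $\lfloor v/m_0\rfloor$ rows and use Lemma 3.3(i). We may assume $k\ge2$, since the claimed bound is otherwise vacuous for large $C$.

Keep the cut-out transversals through the most popular first-row cell. With $r=k-1$, this family has size

$$|\mathcal F|\ge m^re^{-2k}\ge m^re^{-4r}.$$

Use its array instance with $s=33\varepsilon/\delta$. This is admissible when $\varepsilon_0$ is small enough that $s\le1/(2m_0)$.

Suppose $n_p\le r/(8s)$. By Markov's inequality, the set $I$ of revealed rows has $|I|\le r/4$ with probability at least $\frac12$. Fix such a row sequence and all other randomness that is independent of the target. Let $Z$ be the set of cells, in the last $r$ rows, on which $g\ge\frac12$. It depends only on the target's cells in rows $I$.

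Put $j=\lceil r/4\rceil$. Count the targets for which $|Z|\le\delta rm$ and $Z$ contains at least $j$ target cells outside rows $I$. Choose their cells in rows $I$, then $j$ cells of $Z$, then the remaining cells. The count is at most

$$m^{|I|}\binom{\lfloor\delta rm\rfloor}{j}m^{r-|I|-j}\le m^r(4e\delta)^{r/4}\le m^re^{-5r}\le\tfrac12|\mathcal F|.$$

So, with probability at least $\frac14$, one of the following holds.

- $|Z|>\delta rm$, which gives $\mathrm{FPR}\ge\frac12(\delta m-1)\pi s\ge\delta s/8$.
- $Z$ misses at least $r/2$ target cells, which gives $\mathrm{FNR}\ge s/4$.

Hence $\mathbb E\,\mathrm{err}\ge\delta s/32>\varepsilon$ for some target. It follows that $n^*>r/(8s)=\delta r/(264\varepsilon)$. □

### A.5 Proof of Proposition 3.5

Let $V=\mathbb F_{23}^{2b}$ carry a nondegenerate alternating form, and put $M=|V|$. Set $K=\lfloor\frac12\log_{23}(1/\varepsilon)\rfloor$ and $\mathcal X=V\cup\{z_+,z_-\}$. The concepts are the sets $\{z_+,x_1,\dots,x_K\}$ whose vectors are linearly independent and pairwise orthogonal. Put $s=5\varepsilon$ and $\pi=K/(2Ms)$. We take $b$ large, so that $\pi$ and $\pi\sqrt M$ are as small as needed.

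*The dimension.* Both points of a $(\mu,\pi)$-covered pair have mass at most $\pi$. Let $\nu$ be the restriction of $\mu$ to vectors of mass at most $\pi$. For a nontrivial additive character $\chi$, the matrix $(\chi(\langle x,y\rangle))_{x,y}$ has operator norm $\sqrt M$. Expanding the indicator of orthogonality in characters gives

$$\nu^2\{\langle x,y\rangle=0\}\le\tfrac1{23}+\sqrt M\,\|\nu\|_2^2\le\tfrac1{23}+\pi\sqrt M.$$

Covered pairs involving $z_+$ contribute at most $2\pi$. A pair is therefore covered with probability less than $e^{-3}$. A covered $k$-tuple with $k\ge2$ contains $\lfloor k/2\rfloor\ge k/3$ disjoint covered pairs, so its probability is less than $e^{-k}$. Thus $d(\pi)\le1$.

*The sample size.* Let $U$ give mass $1/(2M)$ to each vector, $\pi(1-s)$ to $z_+$, and the remainder to $z_-$. Every concept has mass $\pi$. Choose the target tuple uniformly. Suppose $n_p\le K/(2s)$ and $\mathbb E\,\mathrm{FPR}\le\varepsilon$.

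Each $x_i$ is unseen with probability at least $\frac12$. Given the other vectors, with span $E$, an unseen $x_i$ is independent of $g$ and uniform on $E^\perp\setminus E$. This set has at least $M23^{-K}\ge M\sqrt\varepsilon$ elements. Hence

$$\mathbb E\big[g(x_i)\,\mathbb I(x_i\text{ unseen})\big]\le\frac{2\,\mathbb E\,U(g)}{\sqrt\varepsilon}\le\frac{2(\pi+\varepsilon)}{\sqrt\varepsilon}\le\frac14.$$

Summing over $i$ gives $\mathbb E\,\mathrm{FNR}\ge s/4>\varepsilon$. So $n^*>K/(10\varepsilon)$. □

### A.6 Proof of Theorem 3.6

Fix $k>\kappa$, and choose $m$ such that no full $k\times m$ array exists. Suppose a $\mu^k$-random tuple is $(\mu,q)$-covered with probability $w$. Fix a covering concept for each covered tuple, and fill a $k\times m$ array independently from $\mu$.

Jensen's inequality, applied one row at a time, shows that all $m^k$ transversals are covered with probability at least $w^{m^k}$. The array is not full. So, on this event, the concept of some transversal also contains a cell outside that transversal. A union bound gives

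$$w^{m^k}\le km^{k+1}q. \tag{9}$$

Thus $w\to0$ as $q\to0$, uniformly in $\mu$. By Lemma 3.3(i), only finitely many $k$ need to be considered, so $d(q)\le\kappa$ for small $q$. Lemma A.1 gives $d(q)\ge\kappa$.

*Upper bound in (5).* Fix $\eta\in(0,1)$. By (9), for small $\pi$, Lemma A.2 applies to every finitely supported $U$ with $k=\kappa+1$ and $q=2\pi$. Read the positives in order, adding each one to $S$ if it lies outside $\Gamma(S)$. Output a uniformly random one of the $n+1$ sets $\Gamma(S)$ held after $0,1,\dots,n$ positives.

On $n+1$ positives there would be at most $\kappa$ additions. Hence $\mathbb E\,\mathrm{FNR}\le\kappa/(n+1)$, while $\mathrm{FPR}\le2\eta$. Apply Lemma A.5, and let $\delta$ and $\eta$ tend to $0$.

*Lower bound in (5).* We may assume $\kappa\ge2$. Use a full array with $r=\kappa-1$, $s=r/(n+1)$ and the largest admissible $m$. Then $\pi s(m-1)/(1-\pi)\to1$ as $\pi\to0$. By (6),

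$$\liminf_{\pi\to0}\mathcal E_n(\pi)\ge\min_{y\ge0}\max\{s(1/e-y),\,y\}=\frac{s}{e(1+s)}=\frac{\kappa-1}{e(n+\kappa)}.\qquad\square$$

## B Limitations

The results assume a realizable target and a known prior. Algorithm 1 is not computationally efficient in general, and we have not optimized its unlabeled sample size or the absolute constants. The lower bound in (4) is vacuous when $d(\pi)$ is below an absolute constant. We do not know whether the second logarithm in the upper bound is necessary. Proposition 2.1 concerns exact zero-one minimizers with unlimited unlabeled data, so it does not contradict the experiments in [1].
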